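# Closed Connected PL $d$-Manifolds ($d\ge3$) of Equal Euler Characteristic Have Triangulations with Identical Flower-Petals Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order graph convolutional network HiGCN represents a simplicial complex by its flower-petals (FP) Laplacians, one node-by-node matrix for each simplex dimension, or petal. We determine which topological invariants of closed connected piecewise linear (PL) manifolds of dimension $d\ge3$ survive in this representation. Finitely many such manifolds admit triangulations on one vertex set whose first $P$ FP Laplacians and degree matrices agree entry by entry if and only if $2P<d$ or their Euler characteristics are equal. In particular, every closed connected 3-manifold has a triangulation with the same graph and the same edge valences as a triangulation of the 3-sphere. Since the matrices are equal, no network that reads the complex only through them can separate these triangulations, even with node identifiers and unbounded depth and width. We also show that the first $\lceil d/2\rceil$ Laplacians and degree matrices of such a manifold determine all the others, and that fewer do not suffice.

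## 1 Introduction

Simplicial complexes record group interactions that graphs omit, but storing a feature on every simplex is expensive. Huang et al. (2024) avoid this cost with the flower-petals model. Nodes form a core, the $p$-simplices form the $p$-th petal, and information moves only between the core and a petal. A step out to a petal and back defines an FP Laplacian on the nodes, and HiGCN learns a polynomial filter for each of these Laplacians.

Huang et al. support the expressiveness of this design with a higher-order Weisfeiler-Lehman test (HWL), and they ask whether other simplifications would suit particular tasks better. One can also try to improve the network while keeping its operators, by adding petals, nonlinear layers, products of different Laplacians, or informative node features.

This paper gives a limit on all improvements of the second kind. We construct triangulations of prescribed manifolds on which the operators themselves coincide. The construction is possible unless the Euler characteristic forbids it, and we identify exactly when it does.

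**Main contributions.** For closed connected PL manifolds of a fixed dimension $d\ge3$, and for every number of petals, we characterize the finite families that can share their FP Laplacians and degree matrices (Theorem 4.1). We show that exactly $\lceil d/2\rceil$ petals are needed to determine all of these matrices (Theorem 4.2). We deduce which PL invariants can be computed from them (Corollary 4.8).

## 2 Related Work

**Higher-order GNNs.** Simplicial message passing is usually analyzed through color refinement (Bodnar et al. 2021). Eitan et al. (2025) use common covers to give featureless complexes that it cannot separate, although they differ in homology or orientability. Such examples rely on symmetry, and informative features can remove the obstruction; Wang and Rieck (2026) treat the case of vertex coordinates. Our examples persist under arbitrary shared node features. LaRock and Lambiotte (2025) study distinct hypergraphs with a common co-occurrence matrix. Here the matrices agree separately in every order, and the complexes are prescribed manifolds.

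**Face counts of manifolds.** Levitt (1992) showed that the Euler characteristic is essentially the only numerical homotopy invariant with a local formula. The closest results to ours are due to Yu and to Swartz. Yu (2010) proved that a PL invariant determined by the total face numbers is a function of the Euler characteristic. Yu (2009) treated real invariants that are sums, over the vertices, of a function of the face numbers of the link. Theorem 4.1 permits any function of the entire labeled graph together with the face numbers of all vertex and edge links.

Walkup (1970) for $d=3$, and Swartz (2009) for $d\ge3$, constructed triangulations whose graph is any sufficiently large complete graph. Their results give the case $P=1$ of Theorem 4.1. For surfaces, Lawrencenko and Negami (1999) studied graphs that triangulate both the torus and the Klein bottle.

**Trades.** We correct counts by local exchanges that leave coarser counts unchanged. This idea comes from design theory (Graver and Jurkat 1973; Wilson 1973). Yu (2009) also uses auxiliary balls that contain prepared bistellar flips. Our task is to realize the required exchanges on specified vertices and edges while remaining within a given manifold.

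## 3 Preliminaries

All complexes are finite. Manifolds, spheres, balls and triangulations are PL, and we use the basic theory in Rourke and Sanderson (1982). We write $*$ for the join, $\partial$ for the boundary and $\chi$ for the Euler characteristic. A vertex set also denotes the simplex it spans. The complex $K-a$ consists of the faces of $K$ that avoid the vertex $a$. A face is *interior* if it is not in the boundary.

For a set $\sigma$ of at most two vertices, let $c_p^K(\sigma)$ be the number of $p$-simplices of $K$ containing $\sigma$. Thus $c_p^K(\emptyset)$ counts all $p$-simplices.

**Definition 3.1 (FP matrices).** Let $\mathcal H_p$ be the $0/1$ incidence matrix of vertices and $p$-simplices. Put $C_p=\mathcal H_p\mathcal H_p^\top$, so that $C_p(u,v)=c_p^K(\{u,v\})$. Its diagonal part is the degree matrix $D_p$, and the FP Laplacian of Huang et al. is
$$\mathcal L_p=I-\tfrac1{p+1}D_p^{-1/2}C_pD_p^{-1/2}.$$

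On a $d$-manifold, $D_p$ is invertible for $1\le p\le d$. Knowing $C_p$ is then equivalent to knowing both $\mathcal L_p$ and $D_p$.

**Flips.** Let $S$ and $A$ be disjoint vertex sets. If $S$ is a face with link $\partial A$, and $A$ is not a face, a *bistellar flip* replaces $S*\partial A$ by $\partial S*A$. It preserves the PL type and the boundary.

We use two further published results.

**Theorem 3.2 (Klee 1964).** *Let $L$ triangulate a closed $m$-manifold, and let $f_{j-1}$ count its faces with $j$ vertices, with $f_{-1}=1$. Set $h_i=\sum_{j\le i}(-1)^{i-j}\binom{m+1-j}{i-j}f_{j-1}$. Then*
$$h_{m+1-i}-h_i=(-1)^i\binom{m+1}{i}\big(\chi(L)-\chi(S^m)\big).$$

**Theorem 3.3 (Adiprasito and Patáková 2024).** *If a finite complex $W$ has a PL embedding in $S^d$, then some triangulation of $S^d$ contains $W$ as a subcomplex.*

We may take $W$ to be an induced subcomplex. To arrange this, stellarly subdivide all positive-dimensional faces outside $W$, in order of decreasing dimension.

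## 4 Methodology

We state the results first and then describe the parts of the construction. Throughout, $d\ge3$.

### 4.1 Manifolds with a Common Flower

**Theorem 4.1.** *Let $M_1,\dots,M_r$ be closed connected PL $d$-manifolds, where $d\ge3$, and let $1\le P\le d$. The following are equivalent.*

1. *There are triangulations $K_i$ of $M_i$, on a common vertex set, that have the same matrices $C_1,\dots,C_P$.*
2. *Either $2P<d$, or $\chi(M_1)=\dots=\chi(M_r)$.*

In odd dimensions the second condition always holds.

**Theorem 4.2.** *For triangulations of closed PL $d$-manifolds with $d\ge3$, the matrices $C_1,\dots,C_{\lceil d/2\rceil}$ determine every $C_p$. Every closed connected PL $d$-manifold has two triangulations on one vertex set that agree in $C_p$ for $p<\lceil d/2\rceil$ and differ in $C_{\lceil d/2\rceil}$.*

Appendix A proves that 1 implies 2, and Appendix D completes both proofs.

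### 4.2 Switches

A *switch* is a pair $(X^+,X^-)$ of triangulated compact $d$-manifolds with the same vertex set and the same boundary, which is a sphere. We call $X^+$ and $X^-$ its *states*. Its *effect* is
$$\varepsilon_q(\sigma)=c_q^{X^+}(\sigma)-c_q^{X^-}(\sigma).$$
In a *ball switch* both states are balls. Exchanging the states negates the effect.

The triangulations $K_i$ will differ only in the states of their switches. The first kind of switch supplies the topology.

**Lemma 4.3 (Topological switch).** *For every closed connected $d$-manifold $M$, there is a switch in which $X^+$ triangulates $M$ minus the interior of a ball, and $X^-$ is a ball. The states have no interior vertices and no common interior edge.*

Changing this switch changes the graph. We compensate by recreating each lost edge elsewhere with an isomorphic link. Doing so introduces further edges, so we need a measure of progress.

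Let $O_j$ be the join of $j$ copies of $S^0$, with $O_0=\{\emptyset\}$. A $(d-2)$-sphere $L$ has *rank* $0$ if it is the join of a 3-cycle and $O_{d-3}$. Otherwise its rank is $m+1$, where $m\ge0$ is least such that $L\cong L_0*O_{d-2-m}$ for an $m$-sphere $L_0$.

**Lemma 4.4 (Partner switch).** *For every $(d-2)$-sphere $L$, there is a ball switch one of whose states has an interior edge $e$ with link $L$. The states have no interior vertices and no common interior edge. Every other interior edge of either state has a link of smaller rank than $L$.*

Once the graphs agree, we correct the total counts, then the counts at vertices, and then the counts at edges. Write $[uv]$ for the indicator function of the edge $uv$. An *alternating square* is an edge weighting
$$[ab]-[ba']+[a'b']-[b'a]$$
on four distinct vertices.

**Lemma 4.5 (Correctors).** *Let $k\in\{0,1,2\}$, $p\ge2$ and $2p<d+k$. There is a ball switch whose states have the same graph, and there are integers $\alpha_q$ with $\alpha_q=0$ for $q<p$ and $\alpha_p=1$, such that the following holds for every $q$.*

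- *Kind $k=0$. There are no interior vertices or edges, and $\varepsilon_q(\emptyset)=\alpha_q$.*
- *Kind $k=1$. There are no interior vertices. Two nonadjacent vertices $a,a'$ satisfy $\varepsilon_q(a)=-\varepsilon_q(a')=\alpha_q$. The effect vanishes on $\emptyset$, on all other vertices, and on interior edges.*
- *Kind $k=2$. The effect vanishes on $\emptyset$ and on vertices. On edges it is $\alpha_q$ times the alternating square of a boundary 4-cycle $aba'b'$. If $d=3$, these four vertices induce only this cycle in either state. If $d\ge4$, adding one common ball turns the states into spheres with at least two common facets containing $\{a,b,a',b'\}$.*

We call $p$ the *level* of the corrector. These three lemmas are proved in Appendix B.

### 4.3 Balanced Weightings

An integer edge weighting is *balanced* if the weights at every vertex sum to zero. The final discrepancy between our triangulations is of this form.

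**Lemma 4.6.** *Let $F$ be a pure $d$-complex with $H_1(F;\mathbb Z_2)=0$. Suppose that every vertex link is a connected $(d-1)$-manifold, possibly with boundary. Then every balanced weighting of the edges of $F$ is an integer combination of alternating squares, each contained in a tetrahedron of $F$.*

For $d\ge4$, a tetrahedron can receive correctors repeatedly. For $d=3$, inserting one destroys the tetrahedron, so all its corrections must be made together.

**Lemma 4.7.** *Let $\omega$ be a balanced weighting of the edges of a tetrahedron $T$. There are 3-spheres $Z^+$ and $Z^-$ with the same graph, both having $T$ as a facet, such that $c_2^{Z^+}-c_2^{Z^-}$ equals $\omega$ on the edges of $T$ and vanishes on all other edges.*

Both lemmas are proved in Appendix C.

### 4.4 Consequences for HiGCN

**Expressive power.** Call a model *FP-based* if its output is a function of the node features and $C_1,\dots,C_P$. This includes HiGCN and all its variants that use nonlinear layers, products of FP Laplacians, or encodings computed from their spectra. For every choice of parameters and shared node features, such a model returns the same output on all the triangulations in Theorem 4.1.

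**Corollary 4.8.** *Fix $d\ge3$ and $1\le P\le d$. A PL invariant of closed connected $d$-manifolds, with values in any set, is determined by $C_1,\dots,C_P$ on all triangulations if and only if it is constant (when $2P<d$) or a function of $\chi$ (when $2P\ge d$).*

*Proof.* Apply both directions of Theorem 4.1 with $r=2$. ∎

**Relation to existing models.** If the nodes have distinct colors, one round of HWL records the vertex set of every simplex and so determines the complex. The loss in Theorem 4.1 therefore occurs when the two steps through a petal are merged into one matrix. Hodge Laplacians also retain more, since their nullities are the real Betti numbers. The theorem cannot be extended from pairs of vertices to triples, because the counts at triples determine the 2-skeleton and hence the fundamental group.

**Scope.** The result concerns complexes that are given as data. A clique complex is determined by its graph, so distinct clique complexes never share $C_1$. The necessity of condition 2 uses the degree matrices as well as the Laplacians. We give no bound on the number of vertices in the construction.

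## 5 Examples

**Three-manifolds.** Every closed connected 3-manifold has a triangulation with the same graph, and the same number of tetrahedra around each edge, as a triangulation of $S^3$. A single triangulation of $S^3$ serves any finite list of manifolds.

**Four-manifolds.** Each of the following pairs has triangulations that share all FP matrices.

| Manifolds | $\chi$ | Difference |
|---|---|---|
| $S^2\times S^2$ and $\mathbb{CP}^2\#\mathbb{CP}^2$ | 4 | absolute signature 0 and 2 |
| $T^4$ and $\mathbb{RP}^4\#\mathbb{RP}^4$ | 0 | orientability |
| $S^4$ and $\#^m\big((S^2\times S^2)\#(S^1\times S^3)\big)$ | 2 | total Betti number 2 and $4m+2$ |

**The petal threshold.** Triangulations of $S^6$ and $T^6$ can share $C_1$ and $C_2$. They can never share $C_1$, $C_2$ and $C_3$.

## 6 Conclusion

On closed connected PL manifolds of a fixed dimension $d\ge3$, the FP Laplacians and degree matrices determine no PL invariant beyond the Euler characteristic. In even dimensions they determine it exactly when at least $d/2$ petals are used. A model that is to recover other invariants on all triangulations needs information about the simplices beyond their pairwise co-occurrence counts. It remains open how small the triangulations in Theorem 4.1 can be.

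# Appendix

## A Counts determined by the lower petals

**Lemma A.1.** *Let $K$ and $K'$ triangulate closed $d$-manifolds, and let $\sigma$ be a common face with $k\le2$ vertices. If $k=0$, assume $\chi(K)=\chi(K')$. If $c_p^K(\sigma)=c_p^{K'}(\sigma)$ whenever $2p<d+k$, then equality holds for all $p$.*

*Proof.* The two links of $\sigma$ are closed manifolds of dimension $m=d-k$ with equal Euler characteristic. Their faces with $j$ vertices correspond to the $p$-simplices containing $\sigma$, where $p=j+k-1$. The condition $2p<d+k$ reads $2j\le m+1$. So the links have the same $h_i$ for $2i\le m+1$, and by Theorem 3.2 for all $i$. The $h_i$ determine the face numbers. ∎

For $k=2$ the condition is $p\le\lceil d/2\rceil$. The matrix $C_1$ gives the graph, so $C_1,\dots,C_{\lceil d/2\rceil}$ determine all counts at edges. Double counting gives
$$\sum_{w\ne v}c_p(vw)=p\,c_p(v),\qquad \sum_v c_p(v)=(p+1)\,c_p(\emptyset).\tag{1}$$
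Hence these matrices determine every $C_p$, all face numbers, and $\chi$. This proves the first assertion of Theorem 4.2, and shows that 1 implies 2 in Theorem 4.1.

## B Construction of the switches

We use the following filling twice. Let $\Sigma$ be a sphere of dimension at least one, and let $a$ be a vertex of it. Then $a*(\Sigma-a)$ is a ball with boundary $\Sigma$ and no interior vertices. Its interior edges are the edges $aw$ with $w$ not adjacent to $a$ in $\Sigma$. The link of such an edge is $\operatorname{lk}_\Sigma(w)$.

### B.1 Proof of Lemma 4.3

Triangulate $M$ and choose a spanning tree $\Theta$ of its graph. In barycentric coordinates, put
$$\varphi(x)=1-\max_{uv\in\Theta}(x_u+x_v).$$
This is a nonnegative PL function with zero set $\Theta$. For small $\eta>0$, the set $\{\varphi\le\eta\}$ is a regular neighborhood of a tree, and hence a ball, with boundary $\{\varphi=\eta\}$.

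Let $X=\{\varphi\ge\eta\}$. It meets each simplex in the convex polytope cut out by the inequalities $x_u+x_v\le1-\eta$ for $uv\in\Theta$. These polytopes form a polytopal complex. At each of its vertices one of these inequalities is tight, since otherwise that vertex would be an original vertex, where $\varphi=0$. Thus all its vertices lie on $\partial X$. Triangulate it without new vertices, for example by pulling the vertices in a fixed order.

Attach a $d$-simplex with a new vertex $a$ along one boundary facet, and call the result $X^+$. It has no interior vertices and no interior edge at $a$. With $\Sigma=\partial X^+$, take $X^-=a*(\Sigma-a)$. Every interior edge of $X^-$ contains $a$. ∎

### B.2 Proof of Lemma 4.4

Write $e=uv$. If $L$ does not have rank one, write $L=L_0*O_j$ as in the definition of rank. Then $\dim L_0\ge1$. Choose a vertex $a$ of $L_0$, and take the states
$$e*L_0*O_j\qquad\text{and}\qquad \partial e*\big(a*(L_0-a)\big)*O_j.$$
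Both are balls with boundary $\partial e*L$ and no interior vertices. The only interior edge of the first is $e$. The interior edges of the second are the edges $aw$, for vertices $w\ne a$ of $L_0$ not adjacent to $a$. Their links are $\operatorname{lk}_{L_0}(w)*O_{j+1}$. In rank zero there are no such edges, and in rank at least two these links have smaller rank.

If $L$ has rank one, it is the join of a 4-cycle and $O_{d-3}$. Consider the 3-balls with facets
$$\begin{aligned}B&:\ ux_1x_2x_3,\ \ vx_1x_2x_3,\ \ ux_1x_2y,\\ B'&:\ uvx_2x_3,\ \ uvx_3x_1,\ \ uvx_1y,\ \ uvyx_2,\ \ vx_1x_2y.\end{aligned}$$
The ball $B$ has no interior vertices or edges. Flipping $x_1x_2x_3$ and then $ux_1x_2$ gives $B'$. Its interior edges are $uv$, whose link is a 4-cycle, and $vy$, whose link is a 3-cycle. Take the states $B'*O_{d-3}$ and $B*O_{d-3}$. The only interior edge other than $e$ is $vy$, and its link has rank zero. ∎

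### B.3 Proof of Lemma 4.5

**Kind 0.** Take $(S*\partial A,\ \partial S*A)$ with $|S|=p+1\ge3$ and $|A|=d+1-p>p+1$. The interior faces are those containing $S$ in the first state and those containing $A$ in the second. The claims follow.

**A mirror construction.** Call flips on pairs $(S_j,A_j)$ *independent* if each can be performed in one of its two directions, all the sets have at least two vertices, and $S_j\cup A_j$ contains neither $S_i$ nor $A_i$ for $i\ne j$. Performing one such flip does not affect the availability of the others.

Let the $(d-1)$-ball $\Gamma^-$ be obtained from $\Gamma^+$ by independent flips. Let $N$ be the union of $\Gamma^+$ and the $d$-simplices $S_j\cup A_j$. With new vertices $a$ and $a'$, define
$$G^\pm=N\cup(a*\Gamma^\pm)\cup(a'*\Gamma^\mp).$$
To build $G^+$, start with the ball $a*\Gamma^+$ and attach each simplex along the boundary ball that its flip removes. Then attach $a'*\Gamma^-$ along $\Gamma^-$. Thus $G^+$ is a ball with boundary $\partial(aa')*\partial\Gamma^+$.

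The state $G^-$ is obtained by exchanging $a$ and $a'$. Each of these is adjacent to every vertex of $\Gamma^+$, so the states have the same graph. The effect vanishes on all sets avoiding $a$ and $a'$, including $\emptyset$. If $\rho$ is empty or a vertex of $\Gamma^+$, then
$$\varepsilon_q(a\cup\rho)=-\varepsilon_q(a'\cup\rho)=c_{q-1}^{\Gamma^+}(\rho)-c_{q-1}^{\Gamma^-}(\rho).\tag{2}$$

**Kind 1.** Take $\Gamma^+=S*\partial A$ and $\Gamma^-=\partial S*A$, with $|S|=p$ and $|A|=d+1-p>p$. Equation (2) with $\rho=\emptyset$ gives the required $\alpha_q$. All vertices of $G^\pm$, and all edges at $a$ or $a'$, lie on the boundary. So the effect vanishes on interior edges.

**Kind 2.** Take distinct vertices $z_0,\dots,z_4,y_0,\dots,y_3,o$, and set $y_4=y_0$. Let $E$ consist of the triangles
$$z_{j-1}z_jy_{j-1},\qquad z_{j-1}z_jy_j\qquad(1\le j\le4),$$
together with the cone from $o$ over the cycle $y_0z_1y_2z_3$. This is an open box slit along one vertical edge. It is a disc with boundary $y_0z_0y_1z_2y_3z_4$. Put $b=z_0$ and $b'=z_4$. If $d\ge4$, add the triangle $y_0bb'$, which makes $bb'$ a boundary edge.

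The four flips from $z_{j-1}z_j$ to $y_{j-1}y_j$ are independent. Choose disjoint sets $U$ and $U'$ of new vertices with $|U|=p-2$ and $|U'|=d-1-p$. These sizes are nonnegative, since $2\le p\le(d+1)/2\le d-1$. Put
$$S_j=U\cup\{z_{j-1},z_j\},\qquad A_j=U'\cup\{y_{j-1},y_j\}.$$
In $U*E$, flip each $S_j$ to $y_{j-1}y_j$, and then join the result with $U'$. This gives a $(d-1)$-ball with four independent flips on the pairs $(S_j,A_j)$. Let $\Gamma^+$ be the version containing $S_1,A_2,S_3,A_4$, and let $\Gamma^-$ be the version containing $A_1,S_2,A_3,S_4$.

The right side of (2) is now
$$\sum_{j=1}^4(-1)^{j+1}\Big(c_{q-1}^{S_j*\partial A_j}(\rho)-c_{q-1}^{\partial S_j*A_j}(\rho)\Big).$$
For $\rho=\emptyset$ the terms cancel. For a vertex, the bracket has one value $\alpha_q$ on $S_j$, another value on $A_j$, and is zero elsewhere. Neither value depends on $j$. The terms therefore cancel at every vertex except $b$, where the sum is $\alpha_q$, and $b'$, where it is $-\alpha_q$. By (2), the effect on edges is the stated multiple of an alternating square.

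The unique smallest face lying only in $S_j*\partial A_j$ is $S_j$, which has $p$ vertices. A face lying only in $\partial S_j*A_j$ and meeting $S_j$ has at least $|A_j|+1=d+2-p>p$ vertices. Hence $\alpha_q=0$ for $q<p$ and $\alpha_p=1$.

For $d=3$, neither $aa'$ nor $bb'$ is an edge of either state. For $d\ge4$, add the ball $aa'*\partial\Gamma^+$ to both states. The sphere $\partial\Gamma^+$ has dimension at least two, so its edge $bb'$ lies in at least two of its facets. Joining these with $aa'$ gives the required common facets. ∎

## C Realization of balanced weightings

### C.1 Proof of Lemma 4.6

Work in the group of integer edge weightings modulo the alternating squares contained in tetrahedra. For a triangle $uvw$, put
$$t_u=[uv]+[uw]-[vw].$$
Its class depends only on $u$. Indeed, the expressions for triangles $uvw$ and $uvx$ in a tetrahedron differ by an alternating square. So the class is constant on the triangles at $u$ within one facet. Any two facets at $u$ are joined by a chain of facets in which consecutive ones share a $(d-1)$-face containing $u$. Each such face contains a triangle at $u$, because $d\ge3$.

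In the quotient we therefore have
$$2[uv]=t_u+t_v,\qquad [uv]+[uw]+[vw]=t_u+t_v+t_w.$$
A balanced weighting $\omega$ is a cycle modulo two. Since $H_1(F;\mathbb Z_2)=0$, it is a sum of weightings $[uv]+[uw]+[vw]$ of triangles plus twice an integer weighting. Thus $\omega=\sum_u n_ut_u$ in the quotient, for some integers $n_u$.

The sum of the weights at a vertex is well defined on the quotient. For $t_u$ it is $2$ at $u$ and $0$ elsewhere. Since $\omega$ is balanced, every $n_u$ is zero. ∎

### C.2 Proof of Lemma 4.7

Place $T$ in $S^3$. We first extend its edges to a simple PL graph and span certain 4-cycles by PL discs. The interiors of the discs will avoid $T$, the graph and one another. Alternating squares on these 4-cycles will sum to $\omega$.

We maintain a balanced remainder $\omega'$ and a 3-ball $\Omega$ with two properties: the support of $\omega'$ lies in $\partial\Omega$, and the interior of $\Omega$ avoids $T$ and everything drawn so far. Initially $\omega'=\omega$, and $\Omega$ is the closed complement of $T$. The *load* of a vertex $v$ is $\sum_w|\omega'(vw)|$, which is even.

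**Reducing the loads.** Suppose that $v$ has load greater than two. In the cyclic order of the support edges at $v$ on $\partial\Omega$, there are consecutive edges with $\omega'(vu)>0>\omega'(vw)$. On the side between them, choose a thin disc $E\subset\partial\Omega$ whose boundary contains the path $uvw$ and which meets the support only in that path.

Choose a ball $N\subset\Omega$ with $N\cap\partial\Omega=E$, such that $\Omega'=\overline{\Omega\setminus N}$ is a ball. Draw a path $uv'w$, with a new vertex $v'$, through the interior of the disc $N\cap\Omega'$. Span the cycle $vuv'w$ by a disc whose interior lies in the interior of $N$. Subtract
$$[vu]-[uv']+[v'w]-[wv]$$
from $\omega'$, and replace $\Omega$ by $\Omega'$.

Both properties are preserved. The load of $v$ falls by two, $v'$ has load two, and all other loads are unchanged. After finitely many steps, every load is zero or two.

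**Filling the remaining cycles.** The support is now a union of disjoint even cycles on $\partial\Omega$, with alternating weights $\pm1$. They bound disjoint properly embedded discs in $\Omega$. Put a new vertex in each disc and join it to every second vertex of the cycle. This divides the discs into quadrilaterals. Their alternating squares, with the signs prescribed on the cycles, sum to $\omega'$, because the new edges cancel.

**Inserting the correctors.** Thicken each quadrilateral disc to a 3-ball by pushing its interior slightly to one side while fixing its rim. We can do this so that each ball meets $T$, the graph and the other balls only within its rim.

Fix a PL parametrization of every edge. Identify each ball with the negative state of a corrector of kind 2 and level 2, sending $aba'b'$ to the rim with the required signs. Such an identification exists because a PL homeomorphism between circles on the boundaries of two 3-balls extends to the balls. The four rim vertices induce only the rim, so the union of $T$ and these states is a simplicial complex with a PL embedding in $S^3$.

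By Theorem 3.3, it is an induced subcomplex of a 3-sphere $Z^-$. Change every corrector to its positive state. Each interior face of a corrector contains a vertex that belongs to no other corrector and not to $T$. By inducedness, it coincides with no face outside that corrector. The result is thus a simplicial 3-sphere $Z^+$ with the same graph, and the effects at level two sum to $\omega$. ∎

## D Proofs of the main theorems

Assume condition 2 of Theorem 4.1. If the Euler characteristics are equal, we may take $P=d$. For $d=3$ we first assume $r=2$, and we remove this assumption at the end of Section D.3.

### D.1 Equal graphs

We build a list of switches, each with an *owner* in $\{1,\dots,r\}$. The complex $K_i$ will use the positive states of the switches owned by $i$ and the negative states of all others.

Begin with a trivial switch, both of whose states are one $d$-simplex, and fix a vertex $h$ of it. For each $i$, add the switch of Lemma 4.3 for $M_i$, on new vertices and with owner $i$.

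For every interior edge $e$ of either state of these switches, add a partner switch from Lemma 4.4 for the link of $e$. Identify its distinguished edge with $e$, and make all its other vertices new. Give it the same owner, and choose its signs so that the two occurrences of $e$ lie in states of opposite sign. Repeat this for the other interior edges of each partner. The process ends because the ranks decrease.

Later we append correctors of kind 0 on new vertices. We also append correctors of kind 1 in which $a'=h$, $a$ is another existing vertex, and all remaining vertices are new.

Thus every switch has either no previously used vertices or exactly two, and these two are nonadjacent in its boundary. Consequently, a face with at least two vertices occurs in two switches only if it is an edge that received a partner. Such an edge occurs in exactly two switches, is interior to both, and belongs to exactly one of the two states chosen for $K_i$.

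**Lemma D.1.** *For any such list there is a complex $F$ that contains all switch boundaries and satisfies the hypotheses of Lemma 4.6, such that the union $K_i$ of $F$ and the states chosen for $i$ triangulates $M_i$. Each face of $K_i$ outside $F$ is interior to exactly one chosen state, and no interior face of a chosen state lies in $F$.*

*Proof.* Let $\Sigma_s$ be the boundary of switch $s$. With new vertices $o_s$, form $W=\bigcup_s o_s*\Sigma_s$. These cones are balls that meet only at boundary vertices.

We embed them in $S^d$ one at a time. The union already embedded is homotopy equivalent to a graph. Since $d\ge3$, its complement is connected by Alexander duality. At a vertex of any $\Sigma_s$, the link of this union is a disjoint union of balls, so the vertex can be reached by a PL arc from the complement.

If the next cone has two old vertices, join them by an arc through the complement. Thicken the arc to a ball that meets the previous union only at these two boundary points, and identify the cone with that ball. A cone with no old vertices can be placed anywhere in the complement.

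By Theorem 3.3, $W$ is an induced subcomplex of a $d$-sphere $Z$. The link of $o_s$ in $Z$ is a $(d-1)$-sphere containing $\Sigma_s$, so it equals $\Sigma_s$. Let $F$ be obtained from $Z$ by deleting all the $o_s$.

The sphere $Z$ is obtained from $F$ by attaching $d$-cells, so $H_1(F;\mathbb Z_2)=0$. The boundaries $\Sigma_s$ share no edges. Each vertex link of $F$ is therefore a $(d-1)$-sphere with the interiors of pairwise disjoint balls removed, which is a connected manifold. In particular, $F$ is pure.

An interior face of a chosen state has at least two vertices, all in $W$. If it belonged to $F$, inducedness would place it in the boundary of another switch. The observation before the lemma excludes this, and also excludes its belonging to another chosen state.

Hence $K_i$ arises from $Z$ by replacing each cone with the chosen state, with no further identifications. One cone is replaced by $M_i$ minus an open ball, and all the others by balls. So $K_i$ triangulates $M_i$. ∎

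All the $K_i$ have the same vertices and edges. Define
$$\delta_p^i(\sigma)=c_p^{K_i}(\sigma)-c_p^{K_1}(\sigma).$$
This is the sum of the effects of the switches owned by $i$, minus the corresponding sum for owner $1$. It does not depend on $F$, and it vanishes for $p\le1$.

It also vanishes on every interior edge of a switch. For an edge with a partner, the two links are isomorphic, so the two effects cancel. For an interior edge of a corrector, Lemma 4.5 applies. Thus the discrepancy on edges is supported on $F$.

### D.2 Equal totals and vertex counts

For each $i\ge2$, go through the levels $2\le p\le P$ with $2p<d$ in increasing order. Append $|\delta_p^i(\emptyset)|$ correctors of kind 0 and level $p$, owned by $i$, with the sign that cancels $\delta_p^i(\emptyset)$. The lower levels are unaffected.

Afterwards $\delta_p^i(\emptyset)=0$ for all $p\le P$. This is immediate if $2P<d$. Otherwise the Euler characteristics are equal, and it follows from Lemma A.1.

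Next go through the levels $2\le p\le P$ with $2p<d+1$ in increasing order. For each vertex $v\ne h$, cancel $\delta_p^i(v)$ with correctors of kind 1 and level $p$, owned by $i$, with $a=v$ and $a'=h$. Their new vertices have zero discrepancy. The total discrepancies, and the vertex discrepancies at lower levels, are unaffected. By (1), $\delta_p^i(h)$ also becomes zero.

Using Lemma A.1 for any remaining levels, we obtain $\delta_p^i(v)=0$ for all vertices $v$ and all $p\le P$. Fix $F$ and the $K_i$ for the list now obtained. By (1), for each $p\le P$ the restriction of $\delta_p^i$ to edges is a balanced weighting of $F$.

### D.3 Equal edge counts

**The case $d\ge4$.** Call a facet *common* if it belongs to every $K_j$. We maintain the property that each tetrahedron of $F$ lies in a common facet.

To insert a corrector of kind 2 on a tetrahedron $T$ of $F$, choose a common facet $\sigma\supset T$. Stellarly subdivide it in every $K_j$ with a new vertex $y$. Choose $x\in\sigma\setminus T$, and put $\sigma'=(\sigma\setminus x)\cup y$.

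Complete the two states of the corrector to spheres as in Lemma 4.5. Take the connected sum of $K_i$ with the positive sphere, and of every other $K_j$ with the negative sphere. In each sum, identify $\sigma'$ with the same common facet of the spheres, matching $a,b,a',b'$ with the vertices of $T$ in the desired order.

This preserves the PL types and the equality of the graphs. It adds the effect of the corrector to $\delta^i$ and changes no other discrepancy.

The maintained property also survives. The tetrahedron $T$ lies in the second common facet supplied by Lemma 4.5. Any other tetrahedron $T'\subset\sigma$ lies in $(\sigma\setminus x')\cup y$ for $x'\in T\setminus T'$, and this facet differs from $\sigma'$. Tetrahedra not contained in $\sigma$ are unaffected.

For each $i\ge2$, go through the levels $2\le p\le P$ with $2p<d+2$ in increasing order. By Lemma 4.6, the edge weighting $-\delta_p^i$ is a sum of alternating squares in tetrahedra of $F$. Insert one corrector of level $p$ for each square. This cancels level $p$ and preserves the lower levels. At higher levels up to $P$, the discrepancy remains balanced and supported on $F$.

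Lemma A.1 handles any remaining levels. The vertex discrepancies have stayed zero, so $C_1,\dots,C_P$ agree.

**The case $d=3$.** Here $P=3$, and for now $r=2$. By Lemma 4.6, the edge weighting $-\delta_2^2$ equals $\sum_T\omega_T$, with one balanced weighting $\omega_T$ for each tetrahedron $T$ of $F$. Apply Lemma 4.7 to each $\omega_T$. Along $T$, take the connected sum of $K_2$ with $Z^+$ and of $K_1$ with $Z^-$.

The graphs remain equal, and the edge discrepancy at level two vanishes. By Lemma A.1 and (1), all $C_p$ agree. The trivial switch is still a common facet.

For general $r$, apply this to each pair $(S^3,M_j)$. We obtain triangulations $Y_j^-$ of $S^3$ and $Y_j^+$ of $M_j$ with equal matrices and a common facet. Fix a 3-sphere with at least $r$ facets. Form $K_i$ by taking a connected sum at its $j$-th facet with $Y_j^+$ if $j=i$, and with $Y_j^-$ otherwise. Use the common facet and the same vertex identification each time.

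Then $K_i$ triangulates $M_i$. It has the same matrices as the complex formed from all the $Y_j^-$. This completes the proof of Theorem 4.1. ∎

### D.4 Proof of Theorem 4.2

The first assertion was proved in Appendix A. For the second, take a corrector of kind 2 and level $p=\lceil d/2\rceil$, which satisfies $p\ge2$ and $2p<d+2$. Cone off the boundary of both states with one new vertex. Along a facet of this cone, take the connected sum of each resulting sphere with a fixed triangulation of the given manifold. By Lemma 4.5, the two triangulations agree in $C_q$ for $q<p$, while their matrices $C_p$ differ by an alternating square. ∎
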